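# Optimal sampling exponents for discrete least squares with noisy evaluations on multilinear polynomial spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many random points discrete least squares needs for each of the two components of the noise: its conditional mean (offset) and its zero-mean part (fluctuations). The approximation space is spanned by $n$ multilinear monomials indexed by a downward closed set, in any dimension. The $m$ points are drawn from a product of identical symmetric beta densities. For the Chebyshev and uniform densities, the known estimates require in the worst case $n^{\ln 3/\ln 2}$ and $n^2$ points, up to logarithms. We prove that the optimal worst-case exponents are explicit univariate integrals. The fluctuation term $\sigma^2n/m$ is attained above the exponents $1.093$ and $1.139$, respectively. Below them no estimator attains it on the full multilinear space with Gaussian noise. For square-integrable offsets the optimal exponents of least squares are $1.287$ and $1.418$. Between the two thresholds, least squares has optimal variance but can amplify an offset by a power of $n$. A third exponent governs the convergence in probability of the Gramian to the identity. For the Chebyshev density it equals $1.517$, and it applies to downward closed sets of arbitrary degree.

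**Keywords:** discrete least squares, noisy evaluations, sample complexity, lower bounds, large deviations, downward closed sets.

**MSC:** 41A10, 41A63, 60B20, 62G08, 65D15.

## 1 Introduction

Consider the least-squares approximation of a function on a space of dimension $n$, from noisy evaluations at $m$ independent random points. Migliorati, Nobile and Tempone [12] split the noise into an offset $\overline\eta$ and fluctuations of variance at most $\sigma^2$. They bound the squared error by three terms: the squared best approximation error, $\|\overline\eta\|^2$, and $\sigma^2n/m$. All three are obtained under one condition, which goes back to [5]: up to a logarithm, $m$ exceeds the squared $L^\infty$–$L^2$ Nikolskii constant $K$ of the space.

For polynomial spaces with downward closed index sets, $K\le n^{\ln3/\ln2}$ with the Chebyshev density and $K\le n^2$ with the uniform density [4]. Other beta densities are treated in [11]. These two bounds on $K$ are sharp (see e.g. [1, 2]), and both are equalities for the space of all multilinear polynomials. This does not show that so many points are needed. Changing the sampling measure reduces their number to order $n\ln n$ [6], but here, as in [12], the measure is prescribed.

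Necessary conditions are known in one variable. Xu and Zhang [17] prove that least squares with the uniform density is severely ill-conditioned when $m\asymp n^\gamma$ and $\gamma<2$, with analogues for other Jacobi weights. That obstruction comes from high degrees, and their theorem does not cover the Chebyshev density. Mourtada [13] identifies the minimax risk of linear regression with the expected trace of the inverse Gramian. He bounds it under a small-ball condition, whose constants are not uniform over the spaces considered here. Weinberger [16] studies sampling thresholds for Gaussian regression on subspaces of functions on the Boolean cube. There, spans of monomials have $K=n$, and the effects described below do not occur.

The aim of this paper is to find the best exponent $\gamma$ in a condition $m\gtrsim n^\gamma$, separately for each term in the estimates of [12]. We do this for the class of all downward closed multilinear spaces and for every symmetric beta density. The rounded values in the two main cases are as follows.

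| density | fluctuations | square-integrable offset | Gramian close to the identity | condition in [12] |
|---|---|---|---|---|
| Chebyshev | 1.093 | 1.287 | 1.517 | 1.585 |
| uniform | 1.139 | 1.418 | 1.752 | 2 |

The first column is the main result. Just above that exponent the Gramian can have eigenvalues tending to zero and to infinity, so the variance cannot be deduced from stability. We bound the trace of the inverse Gramian directly, by an inequality for downward closed sets (Theorem 7) that resembles reverse hypercontractivity [3]. We apply it to a weight that reduces the influence of points of high leverage. Such weights are known from robust estimation of scatter [10] and from row sampling [7]. The induction over slices of the index set follows the pattern of [4].

The paper is organized as follows. Section 2 fixes the setting and recalls earlier results. Section 3 contains the convergence estimates and the matching lower bounds. Section 4 specializes them to the Chebyshev and uniform densities. The lemmas used in the proofs are collected in Section 5, and Section 6 concludes.

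## 2 Discrete least squares on multilinear spaces

Fix $\theta>-1$. Let $\mu_1$ be the probability measure on $[-1,1]$ with density proportional to $(1-t^2)^\theta$, and let $E_1$ denote integration against $\mu_1$. The orthonormal polynomials $(\varphi_j)_{j\ge0}$ of $\mu_1$ start with
$$\varphi_0=1,\qquad \varphi_1(t)=\xi(t):=\sqrt b\,t,\qquad b:=2\theta+3 .$$
On $\Gamma=[-1,1]^d$ we use the measure $\mu=\mu_1^{\otimes d}$ and the tensorized basis $\psi_{\mathbf q}$, $\mathbf q\in\mathbb N_0^d$. The norm of $L^s_\mu$ is $\|\cdot\|_{L^s}$, and $\|\cdot\|:=\|\cdot\|_{L^2}$.

Throughout, $\Lambda\subset\mathbb N_0^d$ is finite, nonempty and downward closed: $\mathbf q\in\Lambda$ and $\mathbf p\le\mathbf q$ imply $\mathbf p\in\Lambda$. We set
$$n:=\#\Lambda,\qquad \mathbb P_\Lambda:=\operatorname{span}\{\psi_{\mathbf q}:\mathbf q\in\Lambda\},\qquad k_\Lambda:=\sum_{\mathbf q\in\Lambda}\psi_{\mathbf q}^2,\qquad d\mu_{\mathbf q}:=\psi_{\mathbf q}^2\,d\mu .$$
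Each $\mu_{\mathbf q}$ is a product probability measure. We call $\Lambda$ *multilinear* if in addition $\Lambda\subseteq\{0,1\}^d$. In that case $\psi_{\mathbf q}=\prod_i\xi_i^{q_i}$, where $\xi_i$ is $\xi$ applied to the $i$th coordinate, and
$$2^{|\mathbf q|}\le n\quad\text{for all }\mathbf q\in\Lambda,\qquad |\mathbf q|:=\textstyle\sum_iq_i. \tag{1}$$

The observations of $u\in L^2_\mu$ are $z_j=u(y_j)+\eta_j$, $j=1,\dots,m$, where the pairs $(y_j,\eta_j)$ are i.i.d. and $y_j\sim\mu$. As in [12], the *offset* is $\overline\eta(y):=\mathbb E(\eta|y)$ and the *fluctuation* is $\widetilde\eta:=\eta-\overline\eta(y)$. We consider two noise models:

- *unbounded noise*: $\|\overline\eta\|<\infty$ and $\mathbb E(\widetilde\eta^2|y)\le\sigma^2$;
- *bounded noise*: $|\overline\eta|\le\overline\eta_{\max}$ and $|\widetilde\eta|\le\widetilde\eta_{\max}$.

The estimator $w$ minimizes $\sum_j|z_j-v(y_j)|^2$ over $v\in\mathbb P_\Lambda$. We write $\Pi^m g$ for the estimator computed from exact values of $g$, and $\Pi$ for the $L^2_\mu$ projection onto $\mathbb P_\Lambda$. The best approximation errors in $L^2_\mu$ and $L^\infty$ are $e_n(u)$ and $e_n^\infty(u)$.

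The exponents are defined through
$$\ell(s):=\log_2E_1(1+\xi^2)^s,\qquad B:=\log_2(1+b),$$
as
$$\gamma_{\rm fl}:=\ell'(1)=E_1\Big[\frac{1+\xi^2}2\log_2(1+\xi^2)\Big],\qquad
\gamma_{\rm off}:=E_1\big[\xi^2\log_2(1+\xi^2)\big],\qquad
\gamma_{\rm st}:=\inf_{s>1}\frac{\ell(s)}{s-1}.$$
They satisfy
$$0<\ell'(0)<1<\gamma_{\rm fl}<\gamma_{\rm off}<\gamma_{\rm st}\le B. \tag{2}$$
Indeed, $\ell'(0)=E_1\log_2(1+\xi^2)>0$, and $\ell$ is strictly convex with $\ell(0)=0$ and $\ell(1)=1$. Next, $2(\gamma_{\rm off}-\gamma_{\rm fl})=E_1[(\xi^2-1)\log_2\frac{1+\xi^2}2]>0$. Finally, Jensen's inequality gives $2^{\ell(s)}>E_1[\xi^2(1+\xi^2)^{s-1}]\ge2^{(s-1)\gamma_{\rm off}}$, while $\ell(s)/(s-1)$ tends to $+\infty$ as $s\downarrow1$ and to $B>\gamma_{\rm off}$ as $s\to\infty$.

We also need the constants
$$\chi:=-2\log_2E_1|\xi|>0,\qquad \beta:=E_1\frac{\xi^4}{1+\xi^2}=1-E_1\frac{\xi^2}{1+\xi^2}\in\Big(\frac12,1\Big).$$
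The bound $\beta>1/2$ follows from the strict concavity of $x\mapsto x/(1+x)$.

### 2.1 Algebraic formulation

Let $\mathbf D_{j\mathbf q}:=\psi_{\mathbf q}(y_j)$, $\mathbf G:=m^{-1}\mathbf D^\top\mathbf D$ and $\mathbf J:=m^{-1}\mathbf D$. For $m\ge n$ the Gramian $\mathbf G$ is almost surely invertible. Write $\|g\|_m^2:=m^{-1}\sum_jg(y_j)^2$, and let $|||\cdot|||$ be the spectral norm. Since $\Pi^m$ is an orthogonal projection for $\|\cdot\|_m$,
$$\|\Pi^mg\|^2\le|||\mathbf G^{-1}|||\;\|g\|_m^2 . \tag{3}$$
Moreover $w=\Pi^m(u+\overline\eta)+w_{\rm fl}$, where $w_{\rm fl}$ has coefficient vector $\sum_j\widetilde\eta_j\mathbf c_j$ and the $\mathbf c_j$ are the columns of $\mathbf G^{-1}\mathbf J^\top$. These satisfy
$$\sum_{j=1}^m\|\mathbf c_j\|_{\ell^2}^2=\frac{\operatorname{tr}(\mathbf G^{-1})}m. \tag{4}$$
Thus the offset is controlled by the norm of $\mathbf G^{-1}$, and the fluctuations by its trace.

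### 2.2 Previous analyses

The estimates of [12] hold with probability $1-\alpha$ under a condition of the form
$$m\ge C_\delta\,K(\Lambda)\ln(m/\alpha),\qquad K(\Lambda):=\sup_\Gamma k_\Lambda ,$$
which makes the event $|||\mathbf G-\mathbf I|||\le\delta$ likely. For $\Lambda=\{0,1\}^d$ one has $k_\Lambda=\prod_i(1+\xi_i^2)$ and $K(\Lambda)=n^B$.

The tool behind this condition is the matrix Chernoff bound [15, Theorem 1.1], which we also use. Let $\overline{\mathbf X}$ be the mean of $m$ i.i.d. positive semidefinite $n\times n$ matrices with expectation $\mathbf I$ and norm at most $M$. Then, for $\varepsilon\in(0,1)$,
$$\Pr\big(\lambda_{\min}(\overline{\mathbf X})<1-\varepsilon\big)\le ne^{-\varepsilon^2m/(2M)},\qquad 
\Pr\big(\lambda_{\max}(\overline{\mathbf X})>1+\varepsilon\big)\le ne^{-\varepsilon^2m/(3M)}. \tag{5}$$

Besides Hoeffding's inequality, we need Cramér's theorem [8, Section 2.2]. Let $X$ be bounded and nonconstant, and let $x\ne\mathbb EX$ lie strictly between its essential infimum and supremum. The mean of $N$ independent copies of $X$ falls beyond $x$, on the side away from $\mathbb EX$, with probability $e^{-NI(x)+o(N)}$. Here $I(x)=\sup_\lambda(\lambda x-\ln\mathbb Ee^{\lambda X})$, and $I(\mathbb EX+t)=O(t^2)$ as $t\to0$.

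## 3 Optimal sampling exponents

Section 3.1 shows that exponents above $\gamma_{\rm fl}$ and $\gamma_{\rm off}$ suffice, and Section 3.2 that smaller ones do not. Section 3.3 deals with $\gamma_{\rm st}$.

### 3.1 Convergence estimates

**Theorem 1.** *Let $\gamma>\gamma_{\rm fl}$ and $\delta\in(0,1)$. Set $A:=1$ if $\gamma>\gamma_{\rm off}$, and $A:=n^\chi$ otherwise. There is $C=C(\theta,\gamma,\delta)$ with the following property. For any $d$, any multilinear $\Lambda$ and any $\alpha\in(0,1)$, if*
$$m\ge C\,n^\gamma\ln(2/\alpha), \tag{6}$$
*then with probability at least $1-\alpha/2$*
$$\operatorname{tr}(\mathbf G^{-1})\le(1+\delta)\,n\qquad\text{and}\qquad|||\mathbf G^{-1}|||\le(1+\delta)A. \tag{7}$$

*Proof.* Let $\varepsilon:=\delta/6$, so that $(1-\varepsilon)^{-2}\le(1+4\varepsilon)/(1-\varepsilon)\le1+\delta$.

Suppose first that $\gamma\le\gamma_{\rm off}$. Since $\ell(1)=1$ and $\ell'(1)<\gamma$, there is $s>1$ with $\gamma':=(\ell(s)-1)/(s-1)<\gamma$. Lemma 5 in Section 5 provides a weight $h$ to which Lemma 1 applies with $M=C'n^{\gamma'}$. On the event of Lemma 1 we have $\mathbf G^{-1}\preceq(1-\varepsilon)^{-1}\operatorname{diag}(1/a_{\mathbf q})$, and (15) gives (7).

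If $\gamma>\gamma_{\rm off}$, take $\gamma'\in(\gamma_{\rm off},\gamma)$. By Lemma 2, the indicator $h$ of $\{k_\Lambda\le C'n^{\gamma'}\}$ has $a_{\mathbf q}\ge1-\varepsilon$ for all $\mathbf q\in\Lambda$. Lemma 1 applies with $M=C'n^{\gamma'}/(1-\varepsilon)$. It gives $\mathbf G\succeq(1-\varepsilon)^2\mathbf I$, which implies (7).

In both cases the failure probability is at most $ne^{-\varepsilon^2m/(2M)}$. Because $\gamma'<\gamma$, this is at most $\alpha/2$ under (6) with $C$ large. □

**Theorem 2.** *Assume the hypotheses of Theorem 1. In the unbounded noise model, set*
$$R:=(1+\delta)\Big(A\big(e_n(u)+\|\overline\eta\|\big)^2+\frac{\sigma^2n}m\Big).$$
*Then*
$$\Pr\Big(\|u-w\|^2\le e_n(u)^2+\frac{2R}\alpha\Big)\ge1-\alpha . \tag{8}$$
*If moreover $|u|\le\tau$, the truncation $\widetilde w$ of $w$ to $[-\tau,\tau]$ satisfies*
$$\mathbb E\|u-\widetilde w\|^2\le e_n(u)^2+R+2\alpha\tau^2 . \tag{9}$$
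*In the bounded noise model, for bounded $u$, with probability at least $1-\alpha$*
$$\|u-w\|\le e_n^\infty(u)+\sqrt{(1+\delta)A}\,\big(e_n^\infty(u)+\overline\eta_{\max}\big)+\widetilde\eta_{\max}\sqrt{2(1+\delta)\ln(4/\alpha)\,\frac nm}. \tag{10}$$

*Proof.* Let $\mathcal E$ be the event (7), which depends only on the points. We have
$$\|u-w\|^2=e_n(u)^2+\|w-\Pi u\|^2,\qquad w-\Pi u=\Pi^m(u-\Pi u+\overline\eta)+w_{\rm fl}.$$
Given the points, the $\widetilde\eta_j$ are independent and centered. Hence (3), (4) and $\mathbb E\|g\|_m^2=\|g\|^2$ yield $\mathbb E(\mathbb 1_{\mathcal E}\|w-\Pi u\|^2)\le R$. Markov's inequality gives (8). The bound $\|u-\widetilde w\|\le\min\{\|u-w\|,2\tau\}$ gives (9).

For (10), replace $\Pi u$ by a best uniform approximation, and use the triangle inequality and (3). It remains to bound $\|w_{\rm fl}\|$. Independent centered vectors in a Hilbert space with $\|X_j\|\le b_j$ satisfy $\Pr(\|\sum_j X_j\|\ge t)\le2\exp(-t^2/(2\sum_j b_j^2))$ [14, Theorem 3.5]. Apply this conditionally on the points to $X_j=\widetilde\eta_j\mathbf c_j$, and use (4). □

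Unlike in [12], the factor multiplying $e_n(u)^2$ in (8) and (9) does not tend to one. For $\gamma>\gamma_{\rm off}$ it is independent of $n$ and $d$.

### 3.2 Lower bounds

**Theorem 3.** *Let $1\le\gamma<\gamma_{\rm fl}$. There is $c>0$ such that the following holds for $\Lambda=\{0,1\}^d$ as $d\to\infty$, uniformly in $n\le m\le n^\gamma$.*

- *With probability $1-o(1)$, $\operatorname{tr}(\mathbf G^{-1})\ge n^{1+c}/2$.*
- *If the noise is $\mathcal N(0,\sigma^2)$ and independent of the points, every estimator $\widehat u$ satisfies*
$$\sup_{u\in\mathbb P_\Lambda}\Pr\Big(\|u-\widehat u\|^2\ge\frac{n^c}8\cdot\frac{\sigma^2n}m\Big)\ge1-o(1).$$

*Proof.* Since $\ell'(1)>\gamma$, there is $s\in(0,1)$ with $c:=1-\ell(s)-(1-s)\gamma>0$. The matrices $\mathbf G$ and $\mathbf H:=m^{-1}\mathbf D\mathbf D^\top$ have the same nonzero eigenvalues. By the spectral theorem and concavity, $(\mathbf H^s)_{jj}\le(\mathbf H_{jj})^s=(k_\Lambda(y_j)/m)^s$. Therefore
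$$\mathbb E\operatorname{tr}(\mathbf G^s)\le m^{1-s}n^{\ell(s)}\le n^{1-c}.$$
The expected number of eigenvalues of $\mathbf G$ above $n^{-c}$ is thus at most $n^{1-c(1-s)}$. With probability at least $1-2n^{-c(1-s)}$, at least $n/2$ eigenvalues are at most $n^{-c}$. This proves the first claim.

For the second claim, give $u$ independent $\mathcal N(0,\sigma^2n^c/m)$ coefficients. Given the data, they are Gaussian with covariance $\frac{\sigma^2}m(n^{-c}\mathbf I+\mathbf G)^{-1}$. On the event above, at least $n/2$ eigenvalues of this covariance are at least $\sigma^2n^c/(2m)$.

Now $\|u-\widehat u\|\ge\|u-\Pi\widehat u\|$, and shifting a centered Gaussian variable stochastically increases its square. Hence, conditionally on the data, $\|u-\widehat u\|^2$ stochastically dominates $\sigma^2n^c/(2m)$ times a chi-square variable with $n/2$ degrees of freedom. That variable is at least $n/4$ with probability at least $1-16/n$. The supremum over $u$ is at least the average over the prior. □

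**Theorem 4.** *Let $1<\gamma<\gamma_{\rm off}$ and $m=\lceil n^\gamma\rceil$. There is $c>0$ with the following property. For all large $n$ one can find a dimension $d$, a multilinear $\Lambda$ with $\#\Lambda=n$, a function $v\in\mathbb P_\Lambda$ and a bounded function $g$, all deterministic, such that*
$$\|v\|=1,\qquad\|g\|\le n^{-c},\qquad\|\Pi^mg-v\|\to0\ \text{ in probability as }n\to\infty.$$

Take $u=0$ and $\eta=g(y)$. Then $\|u-w\|\ge\frac12n^c\|\overline\eta\|$ with probability tending to one. Similarly, $u=g$ without noise gives $\|u-w\|\ge\frac12n^ce_n(u)$. So $A$ cannot be a constant in (8) when $\gamma<\gamma_{\rm off}$. If also $\gamma>\gamma_{\rm fl}$, Theorem 1 shows that the fluctuation term has its optimal size on these same spaces.

*Proof.* Fix $\beta'\in(\beta,1)$. Let $I$ be the Cramér rate function of $\log_2(1+\xi^2)$ under $\xi^2d\mu_1$. This variable has mean $\gamma_{\rm off}$. Choose $\varepsilon>0$ so small that
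$$\begin{gathered}\gamma<\gamma_{\rm off}-2\varepsilon<\gamma\,(\gamma_{\rm off}-3\varepsilon),\qquad \varepsilon\le2(\beta'-\beta)^2,\\ 4\varepsilon\le(1-\beta')\big(\gamma_{\rm off}-\ell'(0)\big),\qquad I(\gamma_{\rm off}-3\varepsilon)<\varepsilon/4 .\end{gathered}\tag{11}$$
Let $N$ be the least integer with $2^{N(\gamma_{\rm off}-2\varepsilon)}\ge m$, and set
$$L:=2^{N(\gamma_{\rm off}-\varepsilon)},\qquad M:=2^{N(\gamma_{\rm off}-3\varepsilon)}.$$
Then $N\asymp\ln n$, $m/L\le2^{-\varepsilon N}$ and $m/M\ge2^{\varepsilon N-\gamma_{\rm off}}$. By the first condition in (11), $2^N\le n$ for large $n$, and $n=o(M)$.

Take $d:=N+n-2^N$. Let $\Lambda$ consist of the cube $Q:=\{0,1\}^N\times\{0\}^{d-N}$ and the unit multi-indices of the last $d-N$ coordinates. Define
$$k:=k_Q=\prod_{i\le N}(1+\xi_i^2),\qquad v:=\xi_1\cdots\xi_N,\qquad g:=v\,\mathbb 1_{\{k\le L\}}.$$
Under $v^2d\mu$, the variable $\log_2k$ is a sum of $N$ i.i.d. terms in $[0,B]$ with mean $\gamma_{\rm off}$. Hoeffding's inequality gives $\|g\|^2\le e^{-2\varepsilon^2N/B^2}\le n^{-2c}$ for some $c>0$.

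*Step 1: with probability tending to one, $|||\mathbf G^{-1}|||\le2\cdot2^{\varepsilon N/2}$.* Let
$$Q^+:=\{\mathbf q\in Q:|\mathbf q|>\beta'N\},\qquad k^+:=\sum_{\mathbf q\in Q^+}\psi_{\mathbf q}^2,\qquad F:=\{k\le M,\ k^+\le2^{-\varepsilon N/2}k\}.$$
For $\mathbf q\in\Lambda$, the integral $\int (k^+/k)\,d\mu_{\mathbf q}$ is the probability that a sum of $N$ independent Bernoulli variables exceeds $\beta'N$. Their parameters are $\beta$ where $q_i=1$ and $1-\beta<\beta$ where $q_i=0$. By Hoeffding's inequality and (11), this probability is at most $2^{-\varepsilon N}$. Markov's inequality then gives
$$a_{\mathbf q}:=\mu_{\mathbf q}(F)\ge\mu_{\mathbf q}(k\le M)-2^{-\varepsilon N/2}.$$

If $\mathbf q\notin Q^+$, the mean of $\log_2k$ under $\mu_{\mathbf q}$ is at most $N(\beta'\gamma_{\rm off}+(1-\beta')\ell'(0))\le N(\gamma_{\rm off}-4\varepsilon)$. By Hoeffding's inequality, $a_{\mathbf q}\ge1/2$ for all such $\mathbf q$ once $n$ is large.

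For $\mathbf q\in Q^+$, note that $\xi^2$ is stochastically larger under $\xi^2d\mu_1$ than under $\mu_1$. Hence, by Cramér's theorem and (11), for large $n$
$$\mu_{\mathbf q}(k\le M)\ge\int_{\{k\le M\}}v^2\,d\mu\ge e^{-\varepsilon N/4}\ge2\cdot2^{-\varepsilon N/2},$$
and so $a_{\mathbf q}\ge2^{-\varepsilon N/2}$.

On $F$ we therefore have
$$\sum_{\mathbf q\in\Lambda}\psi_{\mathbf q}^2/a_{\mathbf q}\le2k+2^{\varepsilon N/2}k^++2bn\le4M.$$
Lemma 1 with $h=\mathbb 1_F$ gives $\mathbf G\succeq\frac12\operatorname{diag}(a_{\mathbf q})$, except with probability at most $ne^{-m/(32M)}\to0$.

*Step 2: the values of $v-g$ at the points are almost interpolated by a small polynomial.* For $y\in\Gamma$ define
$$\phi_y:=\mathbb 1_{\{k(y)>L\}}\frac{v(y)}{k(y)}\sum_{\mathbf q\in Q}\psi_{\mathbf q}(y)\,\psi_{\mathbf q}\in\mathbb P_\Lambda .$$
Then $\phi_y(y)=v(y)-g(y)$. With $\lambda:=\int_{\{k>L\}}v^2k^{-1}d\mu\le1/L$, we have
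$$\int\|\phi_y\|^2d\mu(y)=\lambda,\qquad\int\phi_y\,d\mu(y)=\lambda v .$$
The second identity holds because $k$ is even in each variable. Hence the sum of the $\phi_{y_j}$ over any fixed set of indices has expected squared norm at most $m\lambda+(m\lambda)^2\le2\cdot2^{-\varepsilon N}$.

Let $\phi:=\sum_{j}\phi_{y_j}$. Then $(\phi-v+g)(y_i)=\sum_{j\ne i}\phi_{y_j}(y_i)$, and $y_i$ is independent of the other points. It follows that
$$\mathbb E\|\phi\|^2\le2\cdot2^{-\varepsilon N},\qquad\mathbb E\|\phi-v+g\|_m^2\le2\cdot2^{-\varepsilon N}.$$
Finally, $\Pi^mg-v=\Pi^m(\phi-v+g)-\phi$. By (3) and Step 1, both terms tend to zero in probability. □

### 3.3 The stability event

The next result shows that Theorem 1 cannot be obtained through the event $|||\mathbf G-\mathbf I|||\le\delta$.

**Theorem 5.** *Let $\gamma\ge1$.*

- *If $\gamma>\gamma_{\rm st}$, then $|||\mathbf G-\mathbf I|||\to0$ in probability along any sequence of multilinear sets with $n\to\infty$ and $m\ge n^\gamma$.*
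- *If $\gamma<\gamma_{\rm st}$, $\Lambda=\{0,1\}^d$ and $m=\lceil n^\gamma\rceil$, then $|||\mathbf G|||$ and $\operatorname{cond}(\mathbf G)$ tend to infinity in probability as $d\to\infty$.*

*Proof.* For the first claim, choose $s>1$ with $\ell(s)<\gamma(s-1)$. Lemma 3 with $a=\ell(s)/s$ gives
$$\int k_\Lambda^s\,d\mu\le n^{\ell(s)}. \tag{12}$$
Let $M:=m/\ln^2m$. Then $m\,\mu(k_\Lambda>M)\le mM^{-s}n^{\ell(s)}\to0$, so with probability tending to one all points satisfy $k_\Lambda(y_j)\le M$.

Write $\Psi:=(\psi_{\mathbf q})_{\mathbf q\in\Lambda}$ and $\Delta:=\int_{\{k_\Lambda>M\}}\Psi\Psi^\top d\mu$. Then $0\preceq\Delta\preceq\mathbf I$ and $\operatorname{tr}\Delta\le M^{1-s}n^{\ell(s)}\to0$. The matrices $(\mathbb 1_{\{k_\Lambda\le M\}}\Psi\Psi^\top)(y_j)+\Delta$ have expectation $\mathbf I$ and norm at most $M+1$. The claim follows from (5).

For the second claim, let $\gamma<\gamma'<\gamma_{\rm st}$. By (2) and Cramér's theorem,
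$$m\,\mu(k_\Lambda\ge n^{\gamma'})=n^{\gamma-\gamma'+\omega+o(1)},\qquad\omega:=\inf_{s\ge0}\big(\ell(s)-(s-1)\gamma'\big).$$
For $s\le1$ the expression under the infimum is at least $\ell'(0)$, because $\ell(s)\ge s\ell'(0)$. For $s>1$ it is at least $\ell(s)(1-\gamma'/\gamma_{\rm st})\ge1-\gamma'/\gamma_{\rm st}$. So $\gamma-\gamma'+\omega>0$ when $\gamma'$ is close to $\gamma$.

With probability tending to one, some point then has $k_\Lambda(y_j)\ge n^{\gamma'}$, and so $|||\mathbf G|||\ge n^{\gamma'}/m\to\infty$. Moreover $\lambda_{\min}(\mathbf G)\le\mathbf G_{\mathbf 0\mathbf 0}=1$. □

## 4 The case of the Chebyshev and uniform densities

For $\theta=-1/2$, the variable $\xi^2$ has the law of $1+\cos x$ with $x$ uniform on $[0,\pi]$. The functions $\ln(2+\cos x)$ and $\cos x\,\ln(2+\cos x)$ have means $\ln(1+\sqrt3/2)$ and $2-\sqrt3$. Hence
$$\gamma_{\rm fl}=\log_2\Big(1+\frac{\sqrt3}2\Big)+\frac{2-\sqrt3}{2\ln2},\qquad\gamma_{\rm off}=\log_2\Big(1+\frac{\sqrt3}2\Big)+\frac{2-\sqrt3}{\ln2},\qquad\chi=\log_2\frac{\pi^2}8 .$$
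For $\theta=0$, integration by parts gives
$$\gamma_{\rm fl}=2-\frac1{\ln2}\Big(1-\frac{2\pi}{9\sqrt3}\Big),\qquad\gamma_{\rm off}=2-\frac{2\pi}{9\sqrt3\,\ln2},\qquad\chi=\log_2\frac43 .$$
For every $\theta$, Jensen's inequality gives $\gamma_{\rm off}\le\log_2(1+E_1\xi^4)<2$, since $E_1\xi^4=3b/(b+2)$. In contrast, the exponent $B$ of $K(\Lambda)$ is unbounded in $\theta$.

The constant in (6) deteriorates as $\gamma\downarrow\gamma_{\rm fl}$, but a slightly larger exponent gives explicit values. Lemmas 1 and 5 with $s=2$ and $\varepsilon=1/2$ show that, for every multilinear $\Lambda$,
$$m\ge256\,n^{\ell(2)-1}\ln(n/\alpha)\quad\Longrightarrow\quad\Pr\big(\operatorname{tr}(\mathbf G^{-1})\le6n\big)\ge1-\alpha .$$
Here $\ell(2)-1$ equals $\log_2(9/4)\approx1.170$ for the Chebyshev density and $\log_2(12/5)\approx1.263$ for the uniform density.

With the uniform density, the restriction on the degree in Theorems 1 and 5 cannot be dropped, by [17]. With the Chebyshev density it can be dropped in Theorem 5.

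**Theorem 6.** *Let $\theta=-1/2$ and $\gamma>\gamma_{\rm st}\approx1.517$. Then $|||\mathbf G-\mathbf I|||\to0$ in probability along any sequence of downward closed sets, of arbitrary dimension and degree, with $n\to\infty$ and $m\ge n^\gamma$. Consequently, for fixed $\alpha$ and $\delta$ and large $n$, estimates (8)–(10) hold with $A=1$.*

*Proof.* For integer $s$ we have $2^{\ell(s)}=\sum_j\binom s{2j}\binom{2j}j2^{s-4j}$, which gives
$$\ell(8)=10.650\ldots,\qquad\ell(9)=12.149\ldots,\qquad\ell(10)=13.657\ldots$$
Thus $\ell(10)/9<\ell(9)/8$. By convexity of $\ell$, the sublevel sets of $\ell(s)/(s-1)$ are intervals. So the infimum defining $\gamma_{\rm st}$ may be restricted to $s\ge9$.

By the proof of Theorem 5, it suffices to establish (12) for $s\ge9$. By Lemma 3, this reduces to $E_1k_N^s\le N^{\ell(s)}$ for all $N$, where $k_N:=\sum_{j<N}\varphi_j^2$. For $N=1,2$ this is an equality.

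The function $k_N$ has the law of $N+\sum_{j=1}^{N-1}\cos jx$. Hence $k_N\le2N-1$, $E_1k_N^2=N^2+(N-1)/2$ and $E_1k_3^3=147/4$. It follows that
$$E_1k_3^9\le5^6\cdot\tfrac{147}4<3^{12.1},\qquad E_1k_4^9\le7^7\cdot\tfrac{35}2<4^{12},\qquad E_1k_N^9\le141N^9<N^{12.1}\quad(N\ge5).$$
For $N\ge3$ we have $2N-1\le N^{1.49}$, and on $[9,\infty)$ we have $\ell'\ge\ell(9)-\ell(8)>1.49$. Therefore $E_1k_N^s\le N^{\ell(9)+1.49(s-9)}\le N^{\ell(s)}$.

The last assertion holds because the proof of Theorem 2 uses only the event (7). □

## 5 Intermediate results

We first prove three short lemmas. The inequality behind the exponent $\gamma_{\rm fl}$ is in Section 5.1.

**Lemma 1.** *Let $\Lambda$ be multilinear and let $h:\Gamma\to[0,1]$ be measurable and even in each variable. Suppose that*
$$a_{\mathbf q}:=\int h\,d\mu_{\mathbf q}>0\quad(\mathbf q\in\Lambda),\qquad h\sum_{\mathbf q\in\Lambda}\frac{\psi_{\mathbf q}^2}{a_{\mathbf q}}\le M\quad\text{on }\Gamma.$$
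*Then, for $\varepsilon\in(0,1)$, $\mathbf G\succeq(1-\varepsilon)\operatorname{diag}(a_{\mathbf q})$ with probability at least $1-ne^{-\varepsilon^2m/(2M)}$.*

*Proof.* For $\mathbf p\ne\mathbf q$ the function $h\psi_{\mathbf p}\psi_{\mathbf q}$ is odd in some variable. Hence $\int h\Psi\Psi^\top d\mu=\mathbf A:=\operatorname{diag}(a_{\mathbf q})$, where $\Psi=(\psi_{\mathbf q})_{\mathbf q\in\Lambda}$. Apply (5) to the matrices $\mathbf A^{-1/2}(h\Psi\Psi^\top)(y_j)\mathbf A^{-1/2}$, and use $\mathbf G\succeq m^{-1}\sum_j(h\Psi\Psi^\top)(y_j)$. □

The weight $h$ enters only the analysis. The estimator is always unweighted.

**Lemma 2.** *For $\gamma'>\gamma_{\rm off}$ and $\varepsilon\in(0,1)$ there is $C'=C'(\theta,\gamma',\varepsilon)$ such that $\mu_{\mathbf q}(k_\Lambda>C'n^{\gamma'})\le\varepsilon$ for every multilinear $\Lambda$ and every $\mathbf q\in\Lambda$.*

*Proof.* Let $S$ be the support of $\mathbf q$, and let $k_S:=\prod_{i\in S}(1+\xi_i^2)$. For $\mathbf z\in\{0,1\}^S$, let $n(\mathbf z)$ count the elements of $\Lambda$ whose restriction to $S$ is $\mathbf z$. Integrating coordinate by coordinate,
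$$\int\frac{k_\Lambda}{k_S}\,d\mu_{\mathbf q}=\sum_{\mathbf z}n(\mathbf z)\,\beta^{|\mathbf z|}(1-\beta)^{|\mathbf q|-|\mathbf z|}.$$
Since $\Lambda$ is downward closed, $n(\mathbf z)$ is nonincreasing in $\mathbf z$. Since $\beta>1/2$, the sum is at most its value at $\beta=1/2$, which is $n2^{-|\mathbf q|}$.

Under $\mu_{\mathbf q}$, the variable $\log_2k_S$ has mean $\gamma_{\rm off}|\mathbf q|$ and variance at most $B^2|\mathbf q|$. By the inequalities of Markov and Chebyshev, outside a set of $\mu_{\mathbf q}$-measure at most $\varepsilon$,
$$k_\Lambda\le\frac2\varepsilon\,n\,2^{(\gamma_{\rm off}-1)|\mathbf q|+B\sqrt{2|\mathbf q|/\varepsilon}}.$$
By (1) and $\gamma_{\rm off}>1$, the right-hand side is at most $C'n^{\gamma'}$. □

The next lemma is an $L^s$ version of the bound on $K(\Lambda)$ in [4].

**Lemma 3.** *Let $s,a\ge1$, and suppose that $k_N=\sum_{j<N}\varphi_j^2$ satisfies $\|k_N\|_{L^s}\le N^a$ for $1\le N\le N_0$. Then $\|k_\Lambda\|_{L^s}\le n^a$ for every downward closed $\Lambda\subseteq\{0,\dots,N_0-1\}^d$.*

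*Proof.* We use induction on $d$, the case $d=1$ being the hypothesis. The slices $\Lambda_j:=\{\mathbf q':(j,\mathbf q')\in\Lambda\}$ are downward closed or empty. Their cardinalities satisfy $n_0\ge n_1\ge\dots\ge n_{N_0}=0$. Apply Minkowski's inequality in the last $d-1$ variables, and then sum by parts:
$$\|k_\Lambda\|_{L^s}\le\Big\|\sum_{j<N_0}n_j^a\varphi_j^2\Big\|_{L^s}\le\sum_{j<N_0}(n_j^a-n_{j+1}^a)(j+1)^a=\sum_{j<N_0}\big((jn_j+n_j)^a-(jn_j)^a\big).$$
By convexity, no term decreases when $jn_j$ is replaced by $n_0+\dots+n_{j-1}\ge jn_j$. The sum then telescopes to $n^a$. □

### 5.1 A trace inequality for downward closed sets

We start with an inequality in one variable. Its proof compares $\xi$ with a Cauchy variable, using the crossing argument of Karlin and Novikoff [9].

**Lemma 4.** *For every bounded measurable $f$ on $[-1,1]$,*
$$\frac12\Big(\frac1{E_1e^{-f}}+\frac1{E_1[\xi^2e^{-f}]}\Big)\le\exp E_1\Big[\frac{1+\xi^2}2f\Big].$$

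*Proof.* Let $E_*$ be the expectation under the probability measure $\frac{1+\xi^2}2d\mu_1$, and let $Z:=(\xi^2-1)/(\xi^2+1)$. Then $E_*Z=0$. We claim that
$$E_*\ln(1+\varrho^2+2\varrho Z)\ge0\qquad\text{for }|\varrho|<1. \tag{13}$$

If $\xi$ were a standard Cauchy variable, $Z$ would follow the arcsine law on $[-1,1]$. So the density of $Z$ under $E_*$, relative to the arcsine law, is
$$W(z)=\text{const}\cdot(1+x)^2(1-x/b)^\theta\,\mathbb 1_{\{x<b\}},\qquad x=\frac{1+z}{1-z}.$$
As a function of $x\in(0,b)$, this is log-concave if $\theta\ge0$ and increasing if $\theta<0$. In both cases $\{W>1\}$ is an interval. It is nondegenerate, because $W$ has arcsine mean one and vanishes near $z=1$.

The function $\Phi(z):=\ln(1+\varrho^2+2\varrho z)$ is concave on $[-1,1]$. Its arcsine mean is the mean of $\ln|1+\varrho e^{it}|^2$ over the circle, which is zero. Let $\Phi_0$ be the affine function that agrees with $\Phi$ at the endpoints of $\{W>1\}$. Then $(\Phi-\Phi_0)(W-1)\ge0$. Also $\Phi_0(W-1)$ has arcsine mean zero, because both laws have mass one and mean zero. Integrating against the arcsine law gives (13).

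Now let $X:=1/E_1e^{-f}$ and $Y:=1/E_1[\xi^2e^{-f}]$. Write $X=S(1-\varrho)$ and $Y=S(1+\varrho)$, with $S=(X+Y)/2$ and $|\varrho|<1$. By Jensen's inequality and (13),
$$S=\tfrac12E_1\big[(X^2+Y^2\xi^2)e^{-f}\big]=S^2E_*\big[(1+\varrho^2+2\varrho Z)e^{-f}\big]\ge S^2e^{-E_*f}.$$
Hence $S\le e^{E_*f}$. □

**Theorem 7.** *Let $s>1$, $r:=s/(s-1)$ and $\kappa:=\ell(s)/s-1>0$. For every multilinear $\Lambda$ and every bounded measurable $f\ge0$ on $\Gamma$,*
$$\sum_{\mathbf q\in\Lambda}\Big(\int e^{-f}d\mu_{\mathbf q}\Big)^{-1}\le n\exp\big(n^\kappa\|f\|_{L^r}\big). \tag{14}$$

*Proof.* We use induction on $d$. For $d=0$ the function $f$ is a number, $n=1$, and (14) is an equality. For $d\ge1$, let $\Lambda_0\supseteq\Lambda_1$ be the slices in the first variable, with cardinalities $n_0\ge n_1$. Set
$$g(t):=\|f(t,\cdot)\|_{L^r},\qquad U:=\|f\|_{L^r}=(E_1g^r)^{1/r},\qquad\Theta(x):=xe^{x^\kappa U}.$$
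The function $\Theta(x)=\sum_jU^jx^{1+j\kappa}/j!$ is increasing and convex on $[0,\infty)$. We must show that the left-hand side $\Sigma$ of (14) is at most $\Theta(n_0+n_1)$.

The map $(a_{\mathbf q})\mapsto(\sum_{\mathbf q}1/a_{\mathbf q})^{-1}$ is concave on positive vectors. For each nonempty slice $\Lambda_i$, apply Jensen's inequality with respect to the probability measure $\xi^{2i}d\mu_1$ in the first variable. Then apply the induction hypothesis to $f(t,\cdot)$. This gives
$$\Sigma\le\frac{n_0}{E_1e^{-n_0^\kappa g}}+\frac{n_1}{E_1[\xi^2e^{-n_1^\kappa g}]}.$$
If $n_1=0$, Jensen's inequality and $E_1g\le U$ give $\Sigma\le\Theta(n_0)$.

Otherwise put $X:=1/E_1e^{-n_1^\kappa g}$ and $Y:=1/E_1[\xi^2e^{-n_1^\kappa g}]$. As before, $X\le e^{n_1^\kappa U}$, that is, $n_1X\le\Theta(n_1)$. Since $(n_0/n_1)^\kappa\ge1$, Jensen's inequality also gives
$$\frac{n_0}{E_1e^{-n_0^\kappa g}}\le n_0X^{(n_0/n_1)^\kappa}\le n_0X\,e^{(n_0^\kappa-n_1^\kappa)U}=\frac{\Theta(n_0)}{\Theta(n_1)}\,n_1X .$$
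The $L^s$ norm of $(1+\xi^2)/2$ is $2^\kappa$. By Lemma 4 and Hölder's inequality,
$$n_1(X+Y)\le2n_1e^{n_1^\kappa2^\kappa U}=\Theta(2n_1).$$
Combining these bounds, and using $\Theta(n_0)\ge\Theta(n_1)$,
$$\Sigma\le\Big(\frac{\Theta(n_0)}{\Theta(n_1)}-1\Big)n_1X+n_1(X+Y)\le\Theta(n_0)-\Theta(n_1)+\Theta(2n_1).$$
Since $\Theta$ is convex and $n_1\le n_0$, we have $\Theta(2n_1)-\Theta(n_1)\le\Theta(n_0+n_1)-\Theta(n_0)$. This completes the induction. □

We now apply Theorem 7 to a weight defined by a diagonal form of the fixed-point equation in [10].

**Lemma 5.** *Let $s>1$, $r:=s/(s-1)$ and $\varepsilon\in(0,1/2]$. Let $\Lambda$ be multilinear, and set*
$$M:=2\,(r/\varepsilon)^r\,n^{(\ell(s)-1)/(s-1)}.$$
*There is a weight $h$ that satisfies the hypotheses of Lemma 1 with this $M$, and for which*
$$\sum_{\mathbf q\in\Lambda}\frac1{a_{\mathbf q}}\le(1+4\varepsilon)\,n,\qquad\max_{\mathbf q\in\Lambda}\frac1{a_{\mathbf q}}\le(1+4\varepsilon)\,n^\chi . \tag{15}$$

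*Proof.* With $\kappa$ as in Theorem 7, the exponent of $n$ in $M$ equals $1+\kappa r$. In particular $n/M\le\varepsilon$. For $\mathbf x\in\mathbb R^\Lambda$ consider the smooth function
$$\mathcal F(\mathbf x):=M\int\ln\Big(1+\frac1M\sum_{\mathbf q}e^{x_{\mathbf q}}\psi_{\mathbf q}^2\Big)d\mu-\sum_{\mathbf q}x_{\mathbf q}.$$
Let $x^*:=\max\{0,\max_{\mathbf q}x_{\mathbf q}\}$. Since each $\ln\psi_{\mathbf q}^2$ is integrable,
$$\mathcal F(\mathbf x)\ge(M-n)x^*+\sum_{\mathbf q}(x^*-x_{\mathbf q})-\text{const}.$$
So $\mathcal F$ is coercive and has a minimizer $\mathbf x$. Set
$$T_{\mathbf q}:=e^{x_{\mathbf q}},\qquad k_T:=\sum_{\mathbf q}T_{\mathbf q}\psi_{\mathbf q}^2,\qquad h:=\frac1{1+k_T/M},\qquad f:=-\ln h .$$
The weight $h$ is even in each variable and takes values in $(0,1]$. The equation $\nabla\mathcal F(\mathbf x)=0$ says that $a_{\mathbf q}=1/T_{\mathbf q}$. Since $hk_T\le M$, the hypotheses of Lemma 1 hold.

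As $T_{\mathbf q}\ge1$, we may write $\sum_{\mathbf q}T_{\mathbf q}=ne^z$ with $z\ge0$. Then
$$\int(1-e^{-f})\,d\mu=\frac1M\int hk_T\,d\mu=\frac nM,\qquad\int(e^f-1)\,d\mu=\frac1M\int k_T\,d\mu=\frac nMe^z. \tag{16}$$
For $t>0$ we have $1-e^{-t}\ge t/(1+t)$, and for $t'\ge0$ we have $1+t'\le re^{t'/r}$. Therefore
$$\frac{t^r}{1-e^{-t}}\le(1+t)^r\le(1+z)^r\big(1+(t-z)_+\big)^r\le r^r(1+z)^r(1+e^{t-z}).$$
Moreover $(1-e^{-t})(1+e^{t-z})=(1-e^{-t})+e^{-z}(e^t-1)$. Put $t=f(y)$, integrate, and use (16):
$$\|f\|_{L^r}\le r(1+z)\Big(\frac{2n}M\Big)^{1/r}=\varepsilon(1+z)\,n^{-\kappa}.$$
The left-hand side of (14) equals $ne^z$, so Theorem 7 gives $z\le\varepsilon(1+z)$. Hence $z\le2\varepsilon$ and $e^z\le1+4\varepsilon$, which is the first bound in (15).

For the second bound, (1), the Cauchy–Schwarz inequality and (16) give
$$n^{-\chi}\le\Big(\int|\psi_{\mathbf q}|\,d\mu\Big)^2\le a_{\mathbf q}\int\frac{d\mu}h=a_{\mathbf q}\Big(1+\frac nMe^z\Big)\le a_{\mathbf q}(1+4\varepsilon).\qquad\square$$

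## 6 Conclusions

On downward closed multilinear spaces with a symmetric beta density, the single sampling condition of [12] splits into three, with optimal worst-case exponents $\gamma_{\rm fl}<\gamma_{\rm off}<\gamma_{\rm st}$. The first governs the fluctuations and, for Gaussian noise, is optimal among all estimators. The second governs square-integrable offsets and the $L^2$ best approximation error, and is optimal for least squares. The third governs the convergence in probability of the Gramian to the identity.

For the Chebyshev density and arbitrary downward closed sets, at a fixed confidence level, the exponent $\ln3/\ln2$ can be lowered to any number above $\gamma_{\rm st}$. It cannot be lowered below $\gamma_{\rm st}$ for the condition number, nor below $\gamma_{\rm off}$ for the error estimate (8) with constant $A$.

We have not determined the behaviour at the critical exponents, the optimal exponent for bounded offsets measured in $L^\infty$, or the exact exponents of the error terms for higher degrees and nonsymmetric densities.
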